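\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\BR}{\mathbb R}
\newcommand{\BS}{\mathbb S}
\newcommand{\calC}{\mathcal C}
\newcommand{\calO}{\mathcal O}
\newcommand{\calR}{\mathcal R}
\newcommand{\irred}[1]{\mathcal H^{(#1)}}
\newcommand{\vv}[1]{\boldsymbol{#1}}
\newcommand{\smallspace}{\vskip 2mm\noindent}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}

\title{Short Proofs of Completeness for Matrix Covariants of 3D Point Configurations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned model of a molecule can only see the geometry that its input features retain.
Maennel, Unke and M\"uller proved that products of matrix moments span all covariant polynomial
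features of a colored point set, and that $6k-5$ invariants determine up to $k$ points modulo
rotations. We give short proofs of both results, including the versions with radial basis functions
and the lower bound on distances between feature vectors. The first follows from one linear
isomorphism and an average over the group. The second follows from counting monomials or, for
analytic radial functions, from counting equations. No weight computations, stratifications,
or semialgebraic or subanalytic geometry are needed in the arguments.
\end{abstract}

\section*{Introduction}
Machine learning models for molecules and materials describe the neighborhood of an atom by features
that are invariant or covariant under rotations \cite{Bartok,Shapeev,Drautz}. Features that involve
only a few atoms at a time can take equal values on inequivalent neighborhoods \cite{Pozdnyakov},
and no later layer can repair this loss. One therefore wants families of features that are provably
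complete.

Maennel, Unke and M\"uller \cite{MUM} showed that such a family can be computed by matrix
multiplication, and that a number of invariants linear in the number of atoms suffices.
Matrix products of this kind have since been benchmarked \cite{Xie} and used in interatomic
potentials \cite{Bigi}. The proofs in \cite{MUM} pass through the isotypic decomposition of the
feature space, highest weight vectors, finite generation of invariant rings, the stratification of
orbit spaces, and the dimension theories of semialgebraic and subanalytic sets.
This raises the question of {\em how much of this machinery the results require}.
We prove all five theorems of \cite{MUM} without it, keeping their numbering and using none of
the lemmas of that paper.

\section*{Results and discussion}
We first recall the setting. A configuration $S=(S_\gamma)_{\gamma\in\calC}$ consists of finitely
many points of $\BR^3$, each with a color from a finite set $\calC$. Let $\irred l$ be the real
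irreducible representation of $SO(3)$ of dimension $2l+1$, and let $Y_l:\BR^3\to\irred l$ be the
vector of homogeneous spherical harmonics of degree $l$. A \emph{fundamental feature} of degree $l$ is
\begin{equation}\label{eq:fundamental}
   A(S)=\sum_{\vv r\in S_\gamma}\psi(\vv r)\ \in\irred l,
\end{equation}
where $\psi(\vv r)=|\vv r|^{2j}Y_l(\vv r)$; Appendix~\ref{sec:variants} allows other radial factors.
A \emph{polynomial point set descriptor} (PPSD) is a scalar or vector valued polynomial in the
entries of fundamental features. If $(\rho,V)$ is a representation of $G=SO(3)$ or $O(3)$, a function
$F$ with values in $V$ is \emph{covariant} if $F(gS)=\rho(g)F(S)$ for all $g\in G$.

\smallspace
{\bf General theorems:}
The {\bf Topological Completeness Theorem} (Theorem~\ref{thm:top}) states that invariant PPSDs
separate orbits and that covariant PPSDs approximate all continuous covariants.
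The {\bf Finiteness Theorem} (Theorem~\ref{thm:finite}) compresses any separating family of
invariants to $6k-5$ linear combinations, for configurations of at most $k$ points.
Theorems~\ref{thm:CG} and~\ref{thm:tensor} give spanning sets made of Clebsch--Gordan products and
of tensor contractions. Appendix~\ref{sec:theorems} has the exact statements.

\smallspace
{\bf Matrix construction:}
The representations $\irred a$ are self-dual, so the Clebsch--Gordan rule reads
\begin{equation}\label{eq:CG}
  \Lin(\irred a,\irred b)\simeq\irred a\otimes\irred b\simeq
  \irred{|a-b|}\oplus\dots\oplus\irred{a+b}.
\end{equation}
Whenever $|a-b|\le l\le a+b$, fix a nonzero $SO(3)$--covariant linear map
$\iota_{a,b,l}:\irred l\to\Lin(\irred a,\irred b)$. A \emph{matrix moment} $M_{a,b,l}$ is a matrix
$\iota_{a,b,l}(A)$, with $A$ any fundamental feature of degree $l$.\footnote{The displayed formula
in \cite{MUM} leaves out the radial factor, which equals $1$ on the sphere.}
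A \emph{matrix product} is a column vector
\begin{equation}\label{eq:product}
   M_{a_{m-1},a_m,l_m}\cdots M_{a_1,a_2,l_2}\,M_{0,a_1,l_1}\ \in\irred{a_m},
\end{equation}
in which each factor has its own color and radial function. The empty product is $1\in\irred0$.
The central result of \cite{MUM} is the following.

\setcounter{theorem}{4}
\begin{theorem}[Algebraic completeness of matrix products]\label{thm:matrix}
The products \eqref{eq:product} with $a_m=l$ span the space of $SO(3)$--covariant PPSDs with values
in $\irred l$. If $-\mathrm{Id}$ acts on $\irred l$ by the sign $\sigma$, those with
$(-1)^{l_1+\dots+l_m}=\sigma$ span the $O(3)$--covariant ones.
\end{theorem}

\noindent
The reason is that the vectors $\iota_{a,b,l}(u)\,v$, for all possible $b$ together, are just
$u\otimes v$ written in another basis. So the span of the entries of matrix products is closed under
multiplication by entries of fundamental features, and hence contains every scalar PPSD. Averaging over
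$G$ turns this statement about entries into the statement about vectors.
The full proof is in Appendix~\ref{sec:matrix}.

Multiplying a vector from the left is also the last step in \cite[Appendix N]{MUM}. What we remove
is the weight computation that precedes it and the separate proof of Theorem~\ref{thm:CG}, which
becomes a special case. Averaging and successive coupling are standard, for example in the atomic
cluster expansion \cite{Drautz,Dusson}; see \cite{DymMaron,Li} for related spanning results and
\cite{Hordan} for recent degree bounds.

\smallspace
{\bf Number of features:}
As in \cite{MUM}, we follow Whitney \cite{Whitney} and project the feature vectors along a direction
that stays away from all their differences. The difficulty is to show that the \emph{closure} of the
set of these secant directions has measure zero. For polynomial features, this is deduced from
semialgebraic dimension theory in \cite{MUM} and in \cite[Lemma 3.2]{BFJ}. For analytic features,
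\cite{MUM} uses subanalytic sets. The related injectivity results of
\cite{Sontag,Cahill,DymGortler,Amir} also rest on the geometry of algebraic or analytic sets.

We rotate two points into a standard position, so that no orbit space has to be formed. For
polynomial features, a count of monomials then gives one homogeneous equation satisfied by all
differences, and hence by all limits of their directions. Using such an equation to drop an invariant
is an idea from the theory of separating invariants \cite[Proposition 5.1.1]{Dufresne},
\cite[Theorem 5.3]{KamkeKemper}, as is the use of the basis theorem to find finite separating
families \cite{Kemper}.

Analytic features need not satisfy any polynomial equation. For them we show that a typical limit
direction would satisfy more successive nontrivial equations than there are variables
(Appendix~\ref{sub:analytic}). This resembles the generic hyperplane sections behind reductions of
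ideals \cite{NorthcottRees}, but it applies to arbitrary sets of real points, so we never need to know
the structure of the closure. We are not aware of an earlier use of this argument for the present problem.

\smallspace
In summary, the five theorems for polynomial features follow from textbook facts in about three pages.
The Finiteness Theorem for analytic radial functions uses two more facts: the dimension of the ring of
convergent power series, and Frisch's analytic version of Hilbert's basis theorem. The latter serves
only to pass from an infinite family of features to a finite one.

\appendix
\setcounter{theorem}{0}
\bigskip
\noindent{\huge\bf Appendix}

\section*{Organization of the appendix}
{\bf \ref{sec:variants}, \ref{sec:theorems}.} The settings, and the statements of Theorems 1--4.\\
{\bf \ref{sec:background}.} The results we cite, and the average over $G$.\\
{\bf \ref{sec:top}.} Topological completeness, by interpolation and averaging.\\
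{\bf \ref{sec:finite}.} The bound $6k-5$ and the bound on distances.\\
{\bf \ref{sec:matrix}.} The three spanning theorems. This section does not depend on
\ref{sec:top} or~\ref{sec:finite}.

\section{Variants of the domain and of the function spaces}\label{sec:variants}
Throughout, $G$ is $SO(3)$ or $O(3)$. With the case labels of \cite{MUM}, the points lie in a set $X$, which is
\begin{enumerate}[nosep]
  \item the sphere $\BS^2$,
  \item a shell $\{R_0\le|\vv r|\le R_1\}$ with $0\le R_0<R_1$, or
  \item all of $\BR^3$.
\end{enumerate}
The functions $\psi$ allowed in \eqref{eq:fundamental} are either
\begin{enumerate}[nosep,label=\roman*.]
  \item all $|\vv r|^{2j}Y_l(\vv r)$ with $j\ge0$, or
  \item (for $X\ne\BS^2$) the constant $1$ and all $g_i(|\vv r|)Y_l(\vv r/|\vv r|)$, for a given
        family of continuous functions $g_i$ with $g_i(0)=0$.
\end{enumerate}
Let $\calR$ be the span of the $g_i$. Every polynomial is a sum of harmonic polynomials times powers
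of $|\vv r|^2$. So in case i the entries of the $\psi$ span all polynomials, and in case ii their span
contains every $h(|\vv r|)P(\vv r/|\vv r|)$ with $h\in\calR$ and $P$ a polynomial.
(In case i, \cite{MUM} defines PPSDs by nested sums and products. Multiplying out shows that these are
the polynomials in fundamental features.)

\smallspace
{\bf Conditions in case ii:}
\begin{enumerate}[nosep,label=\Roman*.]
  \item Functions in $\calR$ can take arbitrary values at any finite set of positive radii of points of $X$.
  \item The $g_i$ are analytic near $[R_0,R_1]$.
\end{enumerate}
Condition I follows from the uniform approximation assumed in \cite{MUM}: the attainable
vectors of values then form a dense subspace of a finite dimensional space.
Condition II is only used in Theorem~\ref{thm:finite}.

\smallspace
We allow repeated points. The space of configurations is thus the disjoint union of the Hausdorff
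spaces $\prod_\gamma X^{k_\gamma}/\Sigma_{k_\gamma}$, with $\Sigma_k$ the symmetric group, and all
PPSDs are continuous on it. The results apply equally to configurations of distinct points.

\section{General theorems}\label{sec:theorems}

\begin{theorem}[Topological completeness]\label{thm:top}
In all cases:
\begin{enumerate}[nosep]
  \item A configuration is determined by its fundamental features.
  \item Its $G$--orbit is determined by its invariant PPSDs.
  \item On a compact set of configurations, every continuous covariant function with values in a
        finite dimensional representation is a uniform limit of covariant PPSDs.
\end{enumerate}
\end{theorem}

\begin{theorem}[Finiteness]\label{thm:finite}
Assume case 1, 2i, 2ii or 3i. Let $\Omega$ be the set of configurations with at most $k_\gamma$ points
of each color $\gamma$. Suppose $k=\sum_\gamma k_\gamma\ge2$, and put $d=k\dim X-3$.
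\begin{enumerate}[nosep,label=\alph*.]
  \item Every family of invariant PPSDs has a finite subfamily that distinguishes the same pairs in $\Omega$.
  \item Let $f=(f_1,\dots,f_N)$ be invariant PPSDs, with $N>2d+1$. Let $\pi:\BR^N\to\BR^{2d+1}$ be
        obtained by successive orthogonal projections along uniformly random directions. With
        probability $1$ there is an $\epsilon>0$ such that
        \[
           |\pi f(S)-\pi f(S')|\ \ge\ \epsilon\,|f(S)-f(S')|\qquad\text{for all }S,S'\in\Omega.
        \]
  \item Every family of invariant PPSDs that separates the orbits in $\Omega$ has
        $2d+1=2k\dim X-5$ linear combinations that separate them too. Such families exist. In case
        2ii it is enough for this that Condition I holds for up to $2k$ radii.
\end{enumerate}
\end{theorem}
\noindent
This covers the five assertions of \cite[Appendix J.1]{MUM}. The restriction $k\ge2$ also occurs in
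the dimension count there; for one point on the sphere the formula would give $-1$. As in the proof
there, the inequality holds for almost every projection. Injectivity alone does not imply it, as
$(t,t^3)\mapsto t^3$ shows.

\smallspace
An \emph{iterated Clebsch--Gordan product} is obtained from $1\in\irred0$ by repeatedly tensoring with
a fundamental feature and projecting to one summand of \eqref{eq:CG}.

\begin{theorem}[Algebraic completeness of Clebsch--Gordan products]\label{thm:CG}
In all cases, the entries of iterated Clebsch--Gordan products span the scalar PPSDs. The products
with values in $\irred l$ span the $SO(3)$--covariant PPSDs with values in $\irred l$, and those of
the matching parity span the $O(3)$--covariant ones.
\end{theorem}

\begin{theorem}[Algebraic completeness of tensor contractions]\label{thm:tensor}
In case i, the $SO(3)$--invariant PPSDs are spanned by the full contractions of products of moment
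tensors $\sum_{\vv r\in S_\gamma}\vv r^{\otimes j}$ and Levi-Civita symbols.
\end{theorem}

\section{Some background}\label{sec:background}
\subsection{Cited results}
We use Haar measure, the theorems of Stone--Weierstrass and Fubini, Hilbert's basis theorem, the rule
\eqref{eq:CG}, and Schur's lemma. The last says that a covariant linear map $\irred a\to\irred l$ is
zero for $a\ne l$ and a scalar for $a=l$. (The scalar is real, because in odd dimension there is a
real eigenvalue.) Theorem~\ref{thm:finite} in case 2ii also needs:
\begin{enumerate}[label=(F\arabic*)]
  \item The ring of germs of real analytic functions at a point of $\BR^M$ has Krull dimension
        at most $M$. Indeed it is a Noetherian local ring \cite[Ch.~VII, \S1]{ZS} whose maximal ideal
        has $M$ generators \cite[Ch.~11]{AM}.
  \item The ring of germs of real analytic functions along a compact box in $\BR^n$ is Noetherian
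        \cite[Th\'eor\`eme (I,9)]{Frisch}.
\end{enumerate}
For Theorem~\ref{thm:tensor} alone we need, as does \cite{MUM}, the first fundamental theorem \cite{Weyl}:
\begin{enumerate}[label=(F\arabic*),start=3]
  \item The $SO(3)$--invariant linear forms on $(\BR^3)^{\otimes p}$ are spanned by the products of
        symbols $\delta_{ij}$ and $\epsilon_{ijk}$ in which each of the $p$ indices occurs once.
\end{enumerate}

\subsection{Averaging}
Let $(\rho,V)$ be a finite dimensional representation of $G$ with an invariant norm. For a continuous
$V$--valued function $F$ of configurations, put
\[
   \overline F(S)=\int_G\rho(g)^{-1}F(gS)\,dg ,
\]
with $dg$ the Haar probability measure. Then $\overline F$ is covariant, and $\overline F=F$ if $F$
is covariant. Averaging does not increase the supremum norm on a $G$--stable set.

\begin{lemma}\label{lem:average}
Let $F=\sum_iL_i\Phi_i$ be a finite sum, where $\Phi_i$ is covariant with values in $(\rho_i,V_i)$ and
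$L_i:V_i\to V$ is linear. Then $\overline F=\sum_i\overline L_i\Phi_i$ with \emph{covariant} linear maps
$\overline L_i$. In particular, the average of a PPSD is a PPSD.
\end{lemma}
\begin{proof}
Take $\overline L_i=\int_G\rho(g)^{-1}L_i\,\rho_i(g)\,dg$. Every PPSD has the stated form, with
tensor products of fundamental features as the $\Phi_i$.
\end{proof}

\section{Proof of Theorem \ref{thm:top}}\label{sec:top}
{\bf Part 1:}
Let a point $\vv p$ have different multiplicities in $S_\gamma$ and $S'_\gamma$. Let $E$ be the set of
all other points occurring in $S_\gamma$ or $S'_\gamma$, and put
$P(\vv r)=\prod_{\vv q\in E}|\vv r-\vv q|^2$. This polynomial vanishes on $E$ but not at $\vv p$, so its
sums over $S_\gamma$ and $S'_\gamma$ differ. This settles case i.

In case ii, if the multiplicities differ only at the origin, then $|S_\gamma|\ne|S'_\gamma|$.
Otherwise choose $\vv p\ne0$, and take $h\in\calR$ equal to $1$ at $|\vv p|$ and to $0$ at all other
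radii occurring in $E$. The function $h(|\vv r|)\,P(|\vv p|\,\vv r/|\vv r|)$ again vanishes on $E$ but
not at $\vv p$.

\smallspace
{\bf Parts 2 and 3:}
Let $Q$ be a compact set of configurations. Replacing it by $GQ$, we may assume it is $G$--stable.
By part 1 and Stone--Weierstrass, a continuous covariant function $f$ on $Q$ is a uniform limit of
PPSDs $F_j$. Then $f=\overline f$ is also the uniform limit of the covariant PPSDs $\overline{F_j}$.
This is part 3. For part 2, let $Q$ be the union of two different orbits, and let $f$ be $0$ on one and
$1$ on the other. \qed

\smallspace
If all configurations in $Q$ have at most $k$ points, we have used Condition I for at most $2k$ radii.

\section{Proof of Theorem \ref{thm:finite}}\label{sec:finite}
Part c follows from a, b and Appendix~\ref{sec:top}. (If the finite subfamily has at most $2d+1$
members, no projection is needed.) So it remains to prove a and b.

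\subsection{Removing the rotations}
Write $\vv r_j=(x_j,y_j,z_j)$ and let
\[
   T=\{(\vv r_1,\dots,\vv r_k)\in X^k \mid x_1=y_1=y_2=0,\ z_1\ge0\}.
\]
Every $k$--tuple can be rotated into $T$: move $\vv r_1$ to the nonnegative $z$--axis, and then turn
around this axis. For a list $\tau$ of $m\le k$ colors and $p\in T$, let $\tau(p)$ be the
configuration formed by the first $m$ points of $p$ with these colors. Every $S\in\Omega$ is a rotation
of some $\tau(p)$. Hence for $S,S'\in\Omega$ there are $\tau,\tau'$ and $w=(p,p')\in T\times T$ such that,
for all invariant PPSDs $f$,
\begin{equation}\label{eq:difference}
   f(S)-f(S')=\varphi_f^{\tau,\tau'}(w):=f(\tau(p))-f(\tau'(p')).
\end{equation}
There are only finitely many pairs $(\tau,\tau')$.

In case i the functions $\varphi_f^{\tau,\tau'}$ are polynomials. In case 2ii we use polar coordinates
on $T$: a radius for $\vv r_1$, a radius and an angle for $\vv r_2$, and a radius and two angles for each
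further point. These are $3k-3=d$ parameters, each in a compact interval. So we may regard the
$\varphi_f^{\tau,\tau'}$ as analytic functions near a compact box $K\subset\BR^{2d}$.

\subsection{Finiteness}
Fix $(\tau,\tau')$ and let $f$ run through the given family. The ideal generated by the
$\varphi_f^{\tau,\tau'}$ is generated by finitely many of them, by Hilbert's basis theorem in case i and
by (F2) in case 2ii. Where these vanish, all the others do. Collecting the corresponding $f$ for all
$(\tau,\tau')$ proves part a, by \eqref{eq:difference}.

\subsection{Bound on the number of features}
\begin{proposition}\label{prop:cone}
Let $f=(f_1,\dots,f_N)$ be invariant PPSDs with $N>2d+1$, and let $\varphi=\varphi_f^{\tau,\tau'}$.
The closure $C_\varphi$ of the cone $\{t\varphi(w)\mid t\in\BR,\ w\in T\times T\}$ has measure zero in $\BR^N$.
\end{proposition}
\noindent
We first deduce part b. The union $C$ of the finitely many $C_\varphi$ is a closed cone of measure zero,
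and it contains all differences $f(S)-f(S')$. So almost every unit vector $v$ has
$\delta=\dist(v,C)>0$. Let $\pi_v$ be the orthogonal projection along $v$. For a unit vector $u\in C$
we have $\BR u\subseteq C$, and therefore
\[
   |\pi_vu|=\dist(u,\BR v)=\dist(v,\BR u)\ge\delta .
\]
Thus $|\pi_vu|\ge\delta|u|$ for all $u\in C$. In an orthonormal basis of $v^\perp$, the map $\pi_vf$
consists of $N-1$ invariant PPSDs, so we can repeat this step until $2d+1$ are left. The product of the
constants $\delta$ is the required $\epsilon$.

The next two subsections prove Proposition~\ref{prop:cone}.

\subsection{Algebraic case}
On $T\times T$, the polynomials of degree at most $D$ span a space of dimension $O(D^{2d})$. For
$\dim X=3$ this holds because only $6k-6=2d$ coordinates are nonzero. On the sphere, the relations
$z_j^2=1-x_j^2-y_j^2$ reduce the exponent of each $z$--coordinate to $0$ or $1$, and there are
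$4k-6=2d$ other nonzero coordinates.

The monomials of degree $D$ in $\varphi_1,\dots,\varphi_N$ are polynomials of degree $O(D)$, so they lie
in a space of dimension $O(D^{2d})$. Their number is $\binom{D+N-1}{N-1}$, and $N-1>2d$. For large $D$
they are therefore linearly dependent, which means that $P\circ\varphi=0$ for a homogeneous polynomial
$P\ne0$. The zero set of $P$ is a closed cone of measure zero, and it contains $C_\varphi$. \qed

\subsection{Analytic case}\label{sub:analytic}
Put $n=2d$, so that $N\ge n+2$. Let $U\subseteq\BR^n$ be a connected open neighborhood of $K$ on which
$\varphi$ is analytic. We may assume $\varphi\not\equiv0$ and, after renumbering, $\varphi_1\not\equiv0$.
Then $\varphi_1$ is nonzero on a dense subset of $U$.

For arbitrary sets $Z'\subseteq Z\subseteq U\times\BR^N$, call $Z'$ a \emph{cut} of $Z$ if some analytic
function on $U\times\BR^N$ vanishes on $Z'$ and is nonzero on a dense subset of $Z$.

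\begin{lemma}\label{lem:cuts}
A set obtained by more than $n+N$ successive cuts is empty.
\end{lemma}
\begin{proof}
Suppose that a point $\zeta$ survives all the cuts. For $Z\ni\zeta$, let $\calO(Z)$ be the ring of
analytic germs at $\zeta$, modulo those that vanish on $Z$ near $\zeta$. This ring is nonzero, so by (F1)
its dimension lies between $0$ and $n+N$.

Let $h$ define a cut $Z'$ of $Z$. If $hq$ vanishes on $Z$ near $\zeta$, then so does $q$, by density
and continuity. So $h$ is not a zero divisor in $\calO(Z)$, and hence lies in no minimal prime.
As $\calO(Z')$ is a quotient of $\calO(Z)/(h)$, its dimension is smaller than that of $\calO(Z)$.
This can happen at most $n+N$ times.
\end{proof}

\noindent
We now make $2N-1$ cuts, writing $(w,y)$ for the points of $U\times\BR^N$.

\smallspace
{\bf The first $N-1$ cuts:}
For $1\le j\le N$, let $Z_j$ be the closure in $U\times\BR^N$ of the set of all points
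\[
   \big(w,\ t\varphi_1(w),\dots,t\varphi_j(w),\ y_{j+1},\dots,y_N\big),
   \qquad w\in U,\quad t,y_{j+1},\dots,y_N\in\BR .
\]
For $j\ge2$ we have $Z_j\subseteq Z_{j-1}$, and the function $\varphi_1(w)y_j-\varphi_j(w)y_1$ vanishes on
$Z_j$. At the points defining $Z_{j-1}$ it equals $\varphi_1(w)\,(y_j-t\varphi_j(w))$, which is nonzero for
a dense set of parameters. So $Z_j$ is a cut of $Z_{j-1}$.

\smallspace
{\bf The last $N$ cuts:}
Put $Z(v_1,\dots,v_j)=Z_N\cap\{y_1=v_1,\dots,y_j=v_j\}$ for $0\le j\le N$. For fixed
$v_1,\dots,v_{j-1}$ and varying $v_j$, these sets are disjoint subsets of the second countable space
$Z(v_1,\dots,v_{j-1})$. So only countably many of them have an interior point in that space. Call the
corresponding values $v_j$ \emph{exceptional} (given $v_1,\dots,v_{j-1}$). For every other $v_j$, the
function $y_j-v_j$ makes $Z(v_1,\dots,v_j)$ a cut of $Z(v_1,\dots,v_{j-1})$.

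\smallspace
{\bf Conclusion:}
If $v\in\BR^N$ has no exceptional coordinate, then $Z(v)$ arises from $Z_1$ by $2N-1>n+N$ cuts, so it is
empty by Lemma~\ref{lem:cuts}. Such a $v$ is not in $C_\varphi$. Indeed, if $v=\lim t_i\varphi(w_i)$ with
$w_i\in K$, then the $w_i$ have a cluster point $w\in K$, and $(w,v)\in Z(v)$.

Finally, integrate the indicator function of the closed set $C_\varphi$, one variable at a time. Its
integral over $v_{j+1},\dots,v_N$ is zero whenever none of $v_1,\dots,v_j$ is exceptional. We have just
shown this for $j=N$, and it passes from $j$ to $j-1$ because only countably many $v_j$ are exceptional.
For $j=0$ it says that $C_\varphi$ has measure zero. \qed

\section{Proof of Theorems \ref{thm:CG}, \ref{thm:tensor} and \ref{thm:matrix}}\label{sec:matrix}
\subsection{One multiplication}
\begin{lemma}\label{lem:step}
For all $a,l\ge0$, the linear map
\[
   \irred l\otimes\irred a\ \longrightarrow\bigoplus_{b=|a-l|}^{a+l}\irred b,
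   \qquad u\otimes v\ \longmapsto\ \big(\iota_{a,b,l}(u)\,v\big)_b
\]
is bijective.
\end{lemma}
\begin{proof}
The map is defined because the triangle inequalities are symmetric in $a,b,l$. It is covariant, and the
$\irred b$ are irreducible and pairwise non-isomorphic, so its image is the sum of some of them.
None is missing, since $\iota_{a,b,l}\ne0$. By \eqref{eq:CG} the two sides have the same dimension.
\end{proof}

\subsection{Proof of Theorem \ref{thm:matrix}}
The argument applies to all cases of Appendix~\ref{sec:variants}. Each product \eqref{eq:product} is
$SO(3)$--covariant, and $S\mapsto-S$ multiplies it by $(-1)^{l_1+\dots+l_m}$. So it is also
$O(3)$--covariant, with this sign.

Let $W$ be the span of the entries of all matrix products. Let $\Pi$ be a matrix product with values in
$\irred a$, and $A$ a fundamental feature of degree $j$. By Lemma~\ref{lem:step}, each entry of
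$A\otimes\Pi$ is a fixed linear combination of entries of the vectors $\iota_{a,b,j}(A)\,\Pi$, which are
again matrix products. So $W$ is closed under multiplication by entries of fundamental features. Since
$1\in W$, it contains every scalar PPSD.

Any PPSD with values in $\irred l$ can therefore be written as $F=\sum_iL_i\Pi_i$, with matrix products
$\Pi_i$ and linear maps $L_i$. If $F$ is $G$--covariant, Lemma~\ref{lem:average} gives
\[
   F=\overline F=\sum_i\overline L_i\Pi_i
\]
with $G$--covariant $\overline L_i$. By Schur's lemma, $\overline L_i$ is a scalar if $\Pi_i$ has values in
$\irred l$, and zero otherwise. For $G=O(3)$ it also commutes with the action of $-\mathrm{Id}$, so it
is zero unless $\Pi_i$ has the sign $\sigma$. \qed

\subsection{Proof of Theorems \ref{thm:CG} and \ref{thm:tensor}}
We used only that the $\iota_{a,b,l}$ are linear, covariant and nonzero. So we may define
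$\iota_{a,b,l}(u)\,v$ to be the Clebsch--Gordan projection of $u\otimes v$ to $\irred b$. The matrix
products are then the iterated Clebsch--Gordan products, and the preceding proof gives all of
Theorem~\ref{thm:CG}.

In case i, a scalar PPSD is a sum $\sum_iL_i\Phi_i$, where the $\Phi_i$ are tensor products of moment
tensors and the $L_i$ are linear forms. If the PPSD is invariant, Lemma~\ref{lem:average} lets us take the
$L_i$ invariant, and (F3) gives Theorem~\ref{thm:tensor}. \qed

\end{document}
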